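# A Short Proof of Sharp Convergence for Riemannian Diffusion under Nonnegative Ricci Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian diffusion models generate manifold-valued data by reversing a Brownian motion. Liu and Huang (2026) proved that, under nonnegative Ricci curvature and with exact simulation of drifted Brownian motion, $\tilde O(d/\epsilon^2)$ score evaluations give KL error $\epsilon^2$. We give a short proof of their theorem. The ratio of the heat kernel on vector fields to the scalar heat kernel is a contraction between tangent spaces, and after transport by this contraction, one score is the conditional expectation of the other. The discretization error then splits into a variance, which telescopes, and a geometric term that does not involve the data. The argument needs no stopping times, coordinate computations or higher moments of the score. It also removes the assumptions on the diameter and on derivatives of the curvature, and improves a lower-order term by a factor of $d$.

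## 1 Introduction

A diffusion model turns noise into data by following a stochastic differential equation (SDE) whose drift is the *score*, the gradient of the log-density of the noised data (Song et al., 2021). De Bortoli et al. (2022) extended this construction to compact Riemannian manifolds. In either setting, the main cost of sampling is the number of score evaluations.

In Euclidean space, a number of evaluations nearly linear in the dimension $d$ is enough (Benton et al., 2024). On manifolds, Xu et al. (2026) obtained a polynomial bound. The main convergence theorem of Liu and Huang (2026, Theorem 4.3) then reached the nearly linear rate under nonnegative Ricci curvature.

The Euclidean result has a brief explanation. Along the heat flow, a later score is the conditional expectation of an earlier one, so their mean squared difference is a decrement of the Fisher information. On a manifold, the two scores lie in different tangent spaces. Liu and Huang compare them by applying Itô's formula in a normal chart, stopping at the boundary of the chart, and estimating each resulting term together with the exit event. In this paper, we show that the Euclidean explanation still works once the tangent spaces are identified in the right way.

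**Our Contributions.**

- We prove the theorem of Liu and Huang, for the same sampler and step sizes, from two lemmas: a variance identity (Lemma B.1) and an energy estimate for the heat kernel (Lemma B.2).
- We obtain a slightly stronger statement (Theorem 4.3). It assumes no bound on the diameter, $\nabla R$ or $\nabla^2R$, and the term $h^2d^4T^2$ becomes $h^2d^3T^2$.
- We prove every geometric and heat kernel estimate that the argument uses. Two of them are classical, and each takes a few lines by the maximum principle.

| | Liu and Huang (2026) | This paper |
|---|---|---|
| Curvature bounds | $R,\nabla R,\nabla^2R$ | $R$ |
| Score moments used | up to order 12 | order 2 |
| Comparison of scores | Itô's formula, Christoffel symbols | conditional variance, energy estimate |
| Stopping times and cut-locus analysis | needed | not needed |
| Lower-order terms | $h^2d^4T^2+h^3d^7T^3$ | $h^2d^3T^2+h^3d^7T^3$ |

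*Table 1: Comparison of the two proofs.*

## 2 Related Works

**Convergence Analysis for Euclidean Diffusion Models.** The reduction of sampling error to a squared drift error by Girsanov's theorem follows Chen et al. (2023). Benton et al. (2024) obtained the nearly linear rate through stochastic localization, and Conforti et al. (2025) bounded the discretization error by the Fisher information. Reeves and Pfister (2025) and Aghapour and Bayraktar (2026) gave information-theoretic proofs based on decrements of the mean squared estimation error. Lemma B.1 is a manifold version of the orthogonality behind these arguments.

**Riemannian Diffusion Models.** The frozen drift studied here was introduced by Xu et al. (2026). The closest work is Liu and Huang (2026), from which we keep the first and last steps: the Girsanov reduction, and an integration by parts in time against an $O(d/t)$ bound on the Fisher information. Their separate theorem on simulation by geodesic random walks is not treated here.

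**Heat Flow on Vector Fields.** The domination of the vector heat kernel by the scalar one is due to Hess et al. (1980), and the gradient estimate we use is due to Li and Yau (1986). Our conditional expectation identity is the kernel form of the classical derivative formula with damped parallel transport (see Hsu, 2002). Versions of it serve as training objectives in De Bortoli et al. (2024) and Mosso et al. (2026). The latter also approximate damped transport by ordinary parallel transport, without a convergence bound for the sampler. It is well known that the ratio of the two kernels tends to parallel transport in small time (Berline et al., 2004), a fact used algorithmically by Sharp et al. (2019). The proof of Lemma B.2 quantifies this limit in mean square, with explicit dependence on $d$.

## 3 Problem Formulation: Riemannian Diffusion Model

### 3.1 Forward and Reverse Processes

Let $\mathcal M$ be a compact connected $d$-dimensional Riemannian manifold without boundary, with distance $\rho$. The forward process $(X_t)$ is Brownian motion, with generator $\frac12\Delta$, started from an arbitrary probability measure $p_0$. For $t>0$ its density $p_t$ is smooth and positive. We denote the score and the Fisher information by

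$$u_t:=\nabla\log p_t,\qquad I(t):=\mathbb E|u_t(X_t)|^2 .$$

Fix $0<\delta<T$. On $[0,T-\delta]$, the reversal $Y_t:=X_{T-t}$ solves $\mathrm dY_t=u_{T-t}(Y_t)\,\mathrm dt+\mathrm dB_t$ (De Bortoli et al., 2022). This notation means that $Y$ is the diffusion with generator $\frac12\Delta+\langle u_{T-t},\nabla\rangle$.

### 3.2 Sampling with an Exact Simulation Oracle

Take a grid $0=t_0<\dots<t_N=T-\delta$ with steps $h_k=t_{k+1}-t_k$, and measurable estimates $\hat s_{t_k}$ of $u_{T-t_k}$. Fix a $C^2$ function $\eta$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For a radius $\omega$ below the injectivity radius, define

$$A(y,x):=\eta\big(\rho(x,y)/\omega\big)\,(\mathrm d\exp_y)_{\log_yx}\ :\ T_y\mathcal M\to T_x\mathcal M,$$

with $A(y,x)=0$ when $\rho(x,y)\ge\omega$. The sampler draws $\hat Y_0\sim\hat q_0$, evaluates the score once per step, and extends that vector to a vector field using $A$:

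$$\mathrm d\hat Y_t=A(\hat Y_{t_k},\hat Y_t)\,\hat s_{t_k}(\hat Y_{t_k})\,\mathrm dt+\mathrm dB_t,\qquad t\in[t_k,t_{k+1}).$$

This is Algorithm 1 of Liu and Huang (2026), with their vector field and an exact oracle. We write $\hat q_t$ for the law of $\hat Y_t$.

## 4 Sharp Convergence Rate under Nonnegative Ricci Curvature

We work under two assumptions.

**Assumption 4.1.** There are constants $r_{\rm inj},K>0$ for which the following hold.

- **Injectivity radius.** The injectivity radius of $\mathcal M$ is at least $r_{\rm inj}$.
- **Bounded curvature.** $|R(v_1,v_2)v_3|\le K|v_1||v_2||v_3|$ for all tangent vectors at a common point.
- **Nonnegative Ricci curvature.** $\mathrm{Ric}\ge0$.

These conditions are a subset of those of Liu and Huang. Put $\ell:=\min\{r_{\rm inj}/2,(2K)^{-1/2}\}$. As in their paper, the cut-off radius is $\omega=c/\sqrt d$ for a small constant $c$. Any $c\in(0,\ell]$ is allowed.

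**Assumption 4.2 (Score Error).** $\sum_{k=0}^{N-1}h_k\,\mathbb E_{x\sim p_{T-t_k}}|u_{T-t_k}(x)-\hat s_{t_k}(x)|^2\le\epsilon_{\rm score}^2$.

**Theorem 4.3.** *Let $0<\delta<T$ and $0<h<\frac12$, and set $h_k=\min\{h(T-t_k),\,T-\delta-t_k\}$. Under Assumptions 4.1 and 4.2,*

$$\begin{aligned}
2\,\mathrm{TV}(p_\delta,\hat q_{T-\delta})^2&\le\mathrm{KL}(p_\delta\Vert\hat q_{T-\delta})\\
&\le\mathrm{KL}(p_T\Vert\hat q_0)+C\Big[\epsilon_{\rm score}^2+hd\big(1+\log(T/\delta)\big)+h^2d^3T^2+h^3d^7T^3\Big],
\end{aligned}$$

*where $C$ depends only on $r_{\rm inj}$, $K$, $c$ and $\eta$.*

Appendix A outlines the proof and Appendix B gives it in full.

The schedule has $N\le1+h^{-1}\log(T/\delta)$ steps. Suppose that $T\ge2\delta$, $\epsilon\le1$, and $\mathrm{KL}(p_T\Vert\hat q_0)+\epsilon_{\rm score}^2=O(\epsilon^2)$. Then KL error $O(\epsilon^2)$ is reached with

$$N=O\Big(\big(\epsilon^{-2}d\log(T/\delta)+\epsilon^{-1}d^{3/2}T+\epsilon^{-2/3}d^{7/3}T\big)\log(T/\delta)\Big),$$

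which is $O(\epsilon^{-2}d\log^2(T/\delta))$ for small $\epsilon$.

**Remark on the logarithm.** Liu and Huang write the leading term as $hd\log(T/\delta)$. Their proof also arrives at $hd(1+\log(T/\delta))$ and absorbs the $1$ at the end of their Appendix B.5. That step is valid when $T/\delta$ is bounded away from $1$, say $T\ge2\delta$, and there Theorem 4.3 implies their bound as written. Appendix C shows that the $1$ cannot be dropped uniformly as $T/\delta\to1$, so nothing is lost by displaying it.

**Remark on the cut-off radius.** Beyond the condition $\omega\le\ell$, the value of $\omega$ matters only in inequality (6) below. If one takes $\omega=\ell$ instead, the left side of (6) is at most $C\rho^4$, and the term $h^3d^7T^3$ disappears from the theorem.

## 5 Conclusion

The nearly linear rate for Riemannian diffusion has the same source as the Euclidean one: scores are conditional expectations of one another, and the resulting variances telescope. Nonnegative Ricci curvature makes the relevant transport a contraction and gives $I(t)\le d/t$. The remaining geometry affects only constants and terms of higher order in $h$. It would be interesting to find an equally short analysis of the geodesic random walk that implements the oracle.

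# Appendix

## Notations

Constants $C$ depend only on $r_{\rm inj},K,c,\eta$ and may differ between occurrences. We write $|\cdot|$ for the length of a vector, $\Vert\cdot\Vert$ for the operator norm, and $\Vert\cdot\Vert_{\rm HS}\le\sqrt d\,\Vert\cdot\Vert$ for the Hilbert–Schmidt norm. On vector fields, $\Delta=\operatorname{tr}\nabla^2$, and $\mathrm{Ric}$ acts as a symmetric endomorphism with $\Vert\mathrm{Ric}\Vert\le Kd$.

An operator with two point arguments maps the tangent space at the first point to the tangent space at the second. For $\rho(x,y)<r_{\rm inj}$, we let $P(x,y)$ be parallel transport along the minimizing geodesic.

Let $H_r(x,y)>0$ and $\vec H_r(x,y)$ be the kernels of the scalar and vector heat equations

$$2\partial_r\varphi=\Delta\varphi,\qquad 2\partial_r\Phi=(\Delta-\mathrm{Ric})\Phi .$$

We use only their basic properties (Berline et al., 2004, Chapter 2). Both are smooth for $r>0$ and symmetric, so that $\vec H_r(x,y)^*=\vec H_r(y,x)$. The unique solution with continuous data $\Phi_0$ is $\Phi_r(y)=\int\vec H_r(x,y)\Phi_0(x)\,\mathrm dx$, and it tends uniformly to $\Phi_0$ as $r\to0$. The same holds for $\varphi$.

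If $\Phi$ and $\varphi>0$ solve these equations, the product rule shows that $V=\Phi/\varphi$ satisfies

$$2\partial_rV=\Delta V+2\nabla_zV-\mathrm{Ric}\,V,\qquad z:=\nabla\log\varphi. \tag{1}$$

## A Overview of the Analysis

The proof is built on the transport

$$U_r(x,y):=\frac{\vec H_r(x,y)}{H_r(x,y)}\ :\ T_x\mathcal M\to T_y\mathcal M .$$

In Euclidean space it is the identity. When $\mathrm{Ric}\ge0$ it is a contraction (Lemma D.1).

Let $s<t$ be forward times, and let $\hat s$ be an estimate of $u_t$. Abbreviate $U=U_{t-s}(X_s,X_t)$ and $A=A(X_t,X_s)$. The drift error of the sampler is

$$u_s(X_s)-A\hat s(X_t)=\underbrace{A\big(Uu_s(X_s)-u_t(X_t)\big)}_{\text{variance term}}+\underbrace{(\mathrm{Id}-AU)\,u_s(X_s)}_{\text{geometric term}}+\underbrace{A\,(u_t-\hat s)(X_t)}_{\text{score error}}. \tag{2}$$

The variance term is controlled by $I(s)-I(t)$, as in Euclidean space. In the geometric term, the operator $\mathrm{Id}-AU$ acts on the score at the *earlier* time. Given $X_s$, that score is a fixed vector and $X_t$ is the endpoint of a Brownian motion without drift. The required estimate therefore does not involve $p_0$, and the second moment of the score suffices.

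## B Proof of Theorem 4.3

### B.1 Overall Framework

We use Girsanov's theorem in the following form. If $Q$ and $Q'$ are the path laws of Brownian motions on $\mathcal M$ with bounded drifts $b$ and $b'$ and the same starting point, then

$$\mathrm{KL}(Q\Vert Q')=\frac12\int\mathbb E_Q|b_t-b_t'|^2\,\mathrm dt .$$

Apply this on each interval $[t_k,t_{k+1}]$, conditionally on the starting point. Both drifts are then bounded. The processes $Y$ and $\hat Y$ are Markov chains along the grid. With $\tau_k:=T-t_k$, the chain rule and the data-processing inequality therefore give

$$\mathrm{KL}(p_\delta\Vert\hat q_{T-\delta})\le\mathrm{KL}(p_T\Vert\hat q_0)+\frac12\sum_{k=0}^{N-1}\int_{\tau_{k+1}}^{\tau_k}\mathbb E\big|u_s(X_s)-A(X_{\tau_k},X_s)\,\hat s_{t_k}(X_{\tau_k})\big|^2\,\mathrm ds. \tag{3}$$

Lemma D.3 gives $\Vert A\Vert\le C$ everywhere. It remains to bound the first two terms of (2).

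### B.2 Controlling the Variance Term

**Lemma B.1.** *For $0<s<t$,*

$$\mathbb E\big|U_{t-s}(X_s,X_t)\,u_s(X_s)-u_t(X_t)\big|^2\le I(s)-I(t).$$

*In particular, $I$ is nonincreasing.*

*Proof.* By Bochner's identity $\nabla\Delta=(\Delta-\mathrm{Ric})\nabla$, the field $\nabla p_t$ solves the vector heat equation. Thus $\nabla p_t(y)=\int\vec H_{t-s}(x,y)\nabla p_s(x)\,\mathrm dx$. Dividing by $p_t(y)$,

$$u_t(y)=\int U_{t-s}(x,y)\,u_s(x)\,\frac{p_s(x)H_{t-s}(x,y)}{p_t(y)}\,\mathrm dx=\mathbb E\big[Uu_s(X_s)\,\big|\,X_t=y\big].$$

The left side of the lemma is therefore an expected conditional variance, equal to $\mathbb E|Uu_s(X_s)|^2-I(t)$. Since $\Vert U\Vert\le1$, this is at most $I(s)-I(t)$. ∎

### B.3 Controlling the Geometric Term

**Lemma B.2.** *For every $r>0$, $x\in\mathcal M$ and unit vector $w\in T_x\mathcal M$,*

$$\int\big|A(y,x)\,U_r(x,y)\,w-w\big|^2H_r(x,y)\,\mathrm dy\le C\,(d^2r^2+d^6r^3).$$

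*Proof.* Write $H=H_r(x,\cdot)$, $z=\nabla\log H$ and $\rho=\rho(x,\cdot)$, and let $\mathbb E_r$ denote integration against $H$. We compare the vector fields

$$V:=U_r(x,\cdot)\,w,\qquad W:=\eta(\rho/\ell)\,P(x,\cdot)\,w .$$

The first satisfies (1), and $|V|\le1$. The second, extended by zero, is $C^2$ and independent of $r$. Lemma D.3 and the vanishing of $\eta'$ on $[0,\frac12]$ give $|W|\le C$ and $\Vert\nabla W\Vert\le C\rho$ on all of $\mathcal M$.

*Step 1: $V$ is close to $W$.* Put $Z=V-W$ and $f(r)=\mathbb E_r|Z|^2$. The function $f$ is bounded, and as $r\to0$,

$$0\le f(r)\le1+\mathbb E_r|W|^2-2\Big\langle w,\int\vec H_r(y,x)W(y)\,\mathrm dy\Big\rangle\longrightarrow1+1-2=0 .$$

Its derivative is $f'=\mathbb E_r\langle Z,2\partial_rV\rangle+\frac12\int|Z|^2\Delta H$. Integration by parts gives

$$\mathbb E_r\langle Z,\Delta V+\nabla_zV\rangle=-\mathbb E_r\langle\nabla Z,\nabla V\rangle_{\rm HS},\qquad\frac12\int|Z|^2\Delta H=-\mathbb E_r\langle Z,\nabla_zZ\rangle .$$

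Substituting (1), we obtain

$$f'=-\mathbb E_r\langle\nabla Z,\nabla Z+\nabla W\rangle_{\rm HS}+\mathbb E_r\langle Z,\nabla_zW-\mathrm{Ric}\,V\rangle. \tag{4}$$

Pointwise, we have

$$-\langle\nabla Z,\nabla Z+\nabla W\rangle_{\rm HS}\le\tfrac14\Vert\nabla W\Vert_{\rm HS}^2\le Cd\rho^2,\qquad|\nabla_zW-\mathrm{Ric}\,V|\le C\rho|z|+Kd .$$

By Lemma D.2, $\mathbb E_r\rho^2\le Cdr$ and $\mathbb E_r[\rho^2|z|^2]\le Cd^2$. Hence (4) and the Cauchy–Schwarz inequality give $f'\le Cd^2r+Cd\sqrt f$. Integrating from $0$, we see that $F:=\sup_{(0,r]}f$ satisfies $F\le Cd^2r^2+Cdr\sqrt F$. Therefore

$$\mathbb E_r|V-W|^2\le Cd^2r^2. \tag{5}$$

*Step 2: $A$ nearly returns $W$ to $w$.* If $\rho(x,y)\le\omega/2$, both cut-offs equal $1$, and

$$A(y,x)W(y)-w=\big((\mathrm d\exp_y)_{\log_yx}-P(y,x)\big)P(x,y)\,w .$$

This has length at most $K\rho^2$ by Lemma D.3. If $\rho(x,y)>\omega/2$, the length of $A(y,x)W(y)-w$ is at most $C$. In both cases,

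$$|A(y,x)W(y)-w|^2\le K^2\rho^4+C(\rho/\omega)^6. \tag{6}$$

By Lemma D.2 and $\omega=c/\sqrt d$, the right side has $\mathbb E_r$-mean at most $C(d^2r^2+d^6r^3)$. Since $AV-w=A(V-W)+(AW-w)$, the lemma follows from (5) and (6). ∎

### B.4 Combining the Results

Let $s\in[\tau_{k+1},\tau_k)$. Since $h<\frac12$, we have $\tau_k\le2\tau_{k+1}$, and so

$$\tau_k-s\le h_k\le h\tau_k\le2hs. \tag{7}$$

Use (2) with $t=\tau_k$ and $\hat s=\hat s_{t_k}$. Conditioning on $X_s$ and applying Lemma B.2, the geometric term has mean square at most $C(d^2h^2s^2+d^6h^3s^3)\,I(s)$. Lemma D.1 gives $I(s)\le d/s$. Together with Lemma B.1, this bounds the integrand of (3) by

$$C\Big[I(s)-I(\tau_k)+h^2d^3s+h^3d^7s^2+\mathbb E\big|(u_{\tau_k}-\hat s_{t_k})(X_{\tau_k})\big|^2\Big].$$

After integrating and summing, the last three terms contribute at most $C(h^2d^3T^2+h^3d^7T^3+\epsilon_{\rm score}^2)$. For the difference of Fisher informations, the monotonicity of $I$ and (7) give

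$$\begin{aligned}
\sum_k\int_{\tau_{k+1}}^{\tau_k}\big(I(s)-I(\tau_k)\big)\,\mathrm ds
&\le\sum_kh_k\big(I(\tau_{k+1})-I(\tau_k)\big)\le2h\int_\delta^Ts\,\big(-I'(s)\big)\,\mathrm ds\\
&\le2h\Big(\delta I(\delta)+\int_\delta^TI(s)\,\mathrm ds\Big)\le2hd\big(1+\log(T/\delta)\big).
\end{aligned}$$

Inserting these bounds in (3) proves the KL estimate. The TV estimate is Pinsker's inequality. ∎

## C The Leading Term When $T/\delta$ Is Close to One

This section justifies the remark on the logarithm and is not used in the proof. We show that the bound of Liu and Huang, with leading term $hd\log(T/\delta)$, cannot hold with one constant for all $0<\delta<T$. The example uses a standard soft-covering argument (see Hou and Kramer, 2013).

Take $\mathcal M=\mathbb S^d$ with $d$ large, and normalize densities with respect to the uniform probability measure $\mu$. Set $h=d^{-1/4}$, $\delta=(1-h)T$ and $\sigma=(1-h/2)T$, so that $N=1$. Choose $\hat q_0=\mu$ and $\hat s_{t_0}=0$. Then $\hat q_{T-\delta}=\mu$, and we may take $\epsilon_{\rm score}^2=hT\,I(T)$. Write $D(t)=\mathrm{KL}(p_t\Vert\mu)$. For small $T$, the bound in question would give

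$$D(\delta)\le C\big[D(T)+hT\,I(T)+\sqrt d\,\big]. \tag{8}$$

Let $L_t=\log H_t(x,B_t)$ for Brownian motion $B$ started at $x$. Its law does not depend on $x$. By the small-time expansion of the heat kernel (Berline et al., 2004), $L_t+\frac d2\log t$ converges in law to a constant minus $\chi_d^2/2$ as $t\to0$. The two-sided Gaussian bounds of Li and Yau (1986) make it uniformly integrable. So for $T$ small enough, depending on $d$,

$$\mathbb EL_\delta-\mathbb EL_\sigma\ge hd/4,\qquad\mathbb E|L_\sigma-\mathbb EL_\sigma|\le\sqrt d .$$

Let $p_0$ be the empirical measure of $n=\lceil e^{\mathbb EL_\sigma}\rceil$ independent uniform points $x_i$. Since $p_\delta\ge H_\delta(x_i,\cdot)/n$ for each $i$, every realization satisfies

$$D(\delta)\ge\mathbb EL_\delta-\log n\ge d^{3/4}/4-1 .$$

On the other hand, Jensen's inequality over the $n-1$ points other than the starting point gives

$$\mathbb E\,D(\sigma)\le\mathbb E\log\big(1+e^{L_\sigma}/n\big)\le1+\sqrt d .$$

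Fix a realization with $D(\sigma)\le1+\sqrt d$. Since $D'=-I/2$ and $I$ is nonincreasing, $D(T)+\frac14hT\,I(T)\le D(\sigma)$. The right side of (8) is therefore $O(\sqrt d)$, which is a contradiction for large $d$.

## D Useful Lemmas

Assumption 4.1 is in force throughout this section. The first lemma recalls two classical inequalities, with their usual proofs.

**Lemma D.1 (Hess et al., 1980; Li and Yau, 1986).**

1. *$\Vert U_r(x,y)\Vert\le1$ for all $r>0$ and $x,y\in\mathcal M$.*
2. *For every initial law $p_0$, including a point mass, $|u_t|^2p_t\le\Delta p_t+\frac dt\,p_t$. Integrating over $\mathcal M$ gives $I(t)\le d/t$.*

*Proof.* For part 1, let $\Phi$ and $\varphi>0$ solve the two heat equations, with smooth data satisfying $|\Phi_0|\le\varphi_0$. By (1), the quotient $V=\Phi/\varphi$ obeys

$$(2\partial_r-\Delta-2\nabla_z)|V|^2=-2\Vert\nabla V\Vert_{\rm HS}^2-2\,\mathrm{Ric}(V,V)\le0 .$$

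The maximum principle gives $|\Phi_r|\le\varphi_r$. Now take $\Phi_0=\varphi_0E$, where $E$ is a smooth field with $|E|\le1$ and a prescribed unit value at $x$, and let $\varphi_0$ tend to the point mass at $x$.

Part 2 says that $\psi:=-\Delta\log p_t$ is at most $d/t$. From $2\partial_t\log p_t=-\psi+|u_t|^2$ and Bochner's formula,

$$(2\partial_t-\Delta-2\nabla_{u_t})\psi=-2\Vert\nabla u_t\Vert_{\rm HS}^2-2\,\mathrm{Ric}(u_t,u_t)\le-2\psi^2/d .$$

At a positive maximum of $(t-\varepsilon)\psi$ over $[\varepsilon,t_*]\times\mathcal M$, the left side is at least $-2\psi/(t-\varepsilon)$. Hence $(t-\varepsilon)\psi\le d$ on this set. Let $\varepsilon\to0$. ∎

Part 2 also controls the displacement of Brownian motion. The cut locus causes no difficulty, because we use only that the distance is 1-Lipschitz.

**Lemma D.2.** *Fix $x$, and write $H=H_r(x,\cdot)$, $z=\nabla\log H$ and $\rho=\rho(x,\cdot)$. For each integer $m\ge0$,*

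$$a_m(r):=\int\rho^{2m}H\le C_m(dr)^m,\qquad b_m(r):=\int\rho^{2m}|z|^2H\le C_m(dr)^m\,\frac dr,$$

*where $C_m$ depends only on $m$.*

*Proof.* We have $a_0=1$, and $b_0\le d/r$ by Lemma D.1. For $m\ge1$, integration by parts and the Cauchy–Schwarz inequality give

$$a_m'=\frac12\int\rho^{2m}\Delta H=-m\int\rho^{2m-1}\langle\nabla\rho,z\rangle H\le m\sqrt{a_mb_{m-1}} .$$

By induction, $(\sqrt{a_m})'\le C_md^{m/2}r^{m/2-1}$. Since $a_m(0+)=0$, this proves the bound on $a_m$. Multiplying the inequality $|z|^2H\le\Delta H+\frac drH$ of Lemma D.1 by $\rho^{2m}$ and integrating,

$$b_m\le2a_m'+\frac dr\,a_m\le2m\sqrt{a_mb_{m-1}}+\frac dr\,a_m,$$

which proves the bound on $b_m$. ∎

The last lemma is a standard Jacobi field computation. We include it to show that the constants do not depend on $d$.

**Lemma D.3.** *Let $\rho=\rho(x,y)\le\ell$, and let $w\in T_x\mathcal M$ be a unit vector. Then*

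$$\big\Vert(\mathrm d\exp_x)_{\log_xy}-P(x,y)\big\Vert\le K\rho^2\le\tfrac12,\qquad\big\Vert\nabla\big(P(x,\cdot)w\big)(y)\big\Vert\le4K\rho .$$

*Proof.* For $v\in T_x\mathcal M$, consider the geodesics $\gamma_\lambda(a)=\exp_x(a(\log_xy+\lambda v))$, $a\in[0,1]$. The Jacobi field $J=\partial_\lambda\gamma_\lambda|_{\lambda=0}$ satisfies

$$J(0)=0,\qquad J'(0)=v,\qquad J(1)=(\mathrm d\exp_x)_{\log_xy}\,v,\qquad|J''|\le K\rho^2|J| .$$

In a parallel frame, Taylor's formula gives $|J(a)-av|\le\frac12K\rho^2\max|J|$. Since $K\rho^2\le\frac12$, it follows that $\max|J|\le2|v|$ and $|J(1)-P(x,y)v|\le K\rho^2|v|$. This proves the first claim. It also shows that $\max|J|\le4|J(1)|$ and that $v\mapsto J(1)$ is invertible.

The field $E=P(x,\cdot)w$ is parallel along each $\gamma_\lambda$. At $\lambda=0$, its covariant derivatives therefore satisfy $D_aD_\lambda E=R(\dot\gamma_0,J)E$, and $D_\lambda E=0$ at $a=0$. Integrating in $a$,

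$$|\nabla_{J(1)}E|\le K\rho\max|J|\le4K\rho\,|J(1)| .$$

Since $J(1)$ ranges over $T_y\mathcal M$, the second claim follows. ∎
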